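\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\title{Gaussian Input Masking Makes Memorization Exponentially Slow\\ in Wide Two-Layer Neural Networks}
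\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long gradient descent needs to fit a dataset with a wide two-layer ReLU network when each input is multiplied by a fresh Gaussian mask of standard deviation $\kappa\le1$. For $n$ well-spread, randomly labeled points on a $k$-dimensional sphere in high dimension, the number of steps is polynomial in $n$ up to $\kappa\asymp n^{-1/k}\log(n)/k$, and is $\exp(\Theta(k\kappa n^{1/k}))$ beyond that level. The slowdown occurs even when the masks destroy almost no information. Its cause is that what the network learns in $K$ steps, averaged over the mask, is close to a polynomial of degree $O((k+\log K)/\kappa)$. The same fact gives a guarantee against black-box membership inference at any constant noise level.
\end{abstract}

\section{Introduction}

Wide neural networks memorize easily. On any separated dataset, gradient descent fits arbitrary labels with polynomial width and in polynomially many steps \citep{du,os}. In practice the inputs are often perturbed during training, as in dropout and noise augmentation, and the purpose is to weaken this ability. One hopes that the network still learns the signal but no longer stores individual examples.

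\citet{source} began the convergence analysis of two-layer ReLU networks under multiplicative Gaussian input masks. Their guarantee is perturbative. Its error term grows with the width, so it is informative only when the noise level $\kappa$ is polynomially small. Their experiments use constant $\kappa$ and show effects that a perturbation of clean training cannot produce: the training loss stalls, and membership inference attacks lose their power. They list both the restriction to small noise and the lack of a formal privacy analysis as limitations.

The classical theory of noise injection does not explain these effects in high dimension. If an input is spread over $d$ coordinates, the mask moves it by only about $\kappa/\sqrt d$ in any fixed direction. For large $d$ the noisy copies of different examples are then easy to tell apart, and the minimizer of the masked loss memorizes every label. Any protection must therefore come from the training dynamics. This leads to the question of this paper:
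\begin{center}
\textit{How many steps does a wide network need to fit masked data,\\ and what can it have memorized before then?}
\end{center}

\textbf{Our Contributions.} We work with the network, initialization and algorithm of \citet{source}, at every noise level $\kappa\le1$.
\begin{itemize}
\item \textit{A Low-Degree Theorem.} On a $k$-dimensional sphere, a weight change of norm $H$ near initialization changes the mask-averaged network by a polynomial of degree $O(L/\kappa)$, up to an error $He^{-L}$. The bound does not depend on the width or on the ambient dimension (Theorem~\ref{thm:low}).
\item \textit{Convergence at Every Noise Level.} On $\delta$-separated data of intrinsic dimension $k$, masked training converges in $\exp(O(k\kappa/\delta))\cdot\mathrm{poly}(n/(\delta\varepsilon))$ steps. The error floor does not depend on the width, and vanishes as the inputs spread over more coordinates (Theorem~\ref{thm:upper}).
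\item \textit{A Matching Lower Bound.} The exponent $k\kappa/\delta$ is optimal up to a constant. This identifies the largest noise level that wide networks tolerate in polynomial time (Theorem~\ref{thm:lower}, Corollary~\ref{cor:law}). For gradient flow from a paired initialization, the barrier holds at every width, including the mean-field scaling (Theorem~\ref{thm:flow}).
\item \textit{A Formal Privacy Guarantee.} For fixed $k$ and $\kappa>0$, membership inference from predictions on the data sphere has vanishing advantage over a stretched-exponential range of training times. For even polynomial targets the excess risk vanishes as well. With $\kappa=0$ and the same hyperparameters, one query reveals membership after polynomially many steps (Theorem~\ref{thm:mia}, Corollary~\ref{cor:mia}).
\end{itemize}

\section{Related Work}

\textbf{Training with Noise.} Input noise has long been understood as kernel smoothing of the data \citep{hk} or as a Tikhonov penalty \citep{bishop}. Both views describe the objective and not the time needed to minimize it. \citet{dao} treat augmentation as feature averaging, and \citet{elk} shows that high-dimensional noise on low-dimensional data acts as a change of kernel. Our low-degree theorem is a quantitative, finite-width statement of this kind. For diffusion models, \citet{bonnaire} and \citet{urfin} find a memorization time that grows linearly with the sample size.

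\textbf{Neural Tangent Kernel (NTK).} The NTK analysis \citep{jacot} gives polynomial bounds for clean training \citep{du,os,munteanu} and for dropout applied after the activation \citep{mianjy}. For adversarial training, \citet{zhang} build robust interpolants from polynomial bump functions, under the condition that the perturbation is shorter than half the separation. We use their idea of summing polynomial bumps, but our perturbations have length about $\kappa$, which may far exceed $\delta$. Our optimization step is the comparator argument of \citet{jt}. The closest precedent for our lower bound is the observation that gradient descent with a \emph{smooth} kernel cannot fit rough labels in polynomial time \citep{ma,belkin}. The ReLU NTK is not smooth, and its eigenvalues decay only polynomially \citep{bietti}. We show that masks create the smoothness, and we find the resulting exponent from both sides.

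\section{Problem Setup}

The network is
\[
f(\W,\x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(\w_r^\top\x),\qquad \sigma(z)=\max\{z,0\}.
\]
The signs $a_r\sim\mathrm{Unif}\{\pm1\}$ are fixed, the first layer starts from $\w_{0,r}\sim\cN(\mathbf 0,\tau^2\mathbf I_d)$ with $0<\tau\le1$, and all of these are independent. Let $\kappa\in[0,1]$. Step $t$ draws fresh masks $\bc_{t,i}\sim\cN(\mathbf 1,\kappa^2\mathbf I_d)$, sets $\tx_{t,i}=\x_i\odot\bc_{t,i}$, and updates
\begin{equation}\label{eq:gd}
\W_{t+1}=\W_t-\eta\sum_{i=1}^n\big(f(\W_t,\tx_{t,i})-y_i\big)\nabla f(\W_t,\tx_{t,i}),
\end{equation}
where $\nabla f(\W,\x)$ has rows $m^{-1/2}a_r\x\,\ind{\w_r^\top\x\ge0}$. This is stochastic gradient descent on a multiple of the \emph{masked risk}
\[
\cR(g)=\frac1n\sum_{i=1}^n\E_{\bc}\big(g(\x_i\odot\bc)-y_i\big)^2,\qquad \cR(\W):=\cR(f(\W,\cdot)).
\]
Predictions are made with the mask average $\bar f(\W,\x)=\E_{\bc}f(\W,\x\odot\bc)$. By Jensen's inequality, its mean squared training error is at most $\cR(\W)$. Norms of vectors are Euclidean, and $C,c$ denote positive absolute constants that may change from line to line.

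\begin{assumption}\label{as:data}
For all $i$, $\|\x_i\|=1$, $\|\x_i\|_\infty\le B$ and $|y_i|\le1$. The distances $\delta_{ij}=(1-(\x_i^\top\x_j)^2)^{1/2}$ satisfy $\delta_{ij}\ge\delta$ for $i\ne j$, where $\delta\in(0,1]$. For an integer $k\ge1$, all $i$ and all $s\ge1$, we have $\#\{j:\delta_{ij}\le s\delta\}\le(4s)^k$.
\end{assumption}

The last condition defines an intrinsic dimension. It always holds with $k=O(\log n)$. For the lower bounds we use the simplest low-dimensional geometry.

\begin{definition}
A \emph{$B$-flat $k$-sphere} is the unit sphere $\Sp$ of a $(k+1)$-dimensional subspace $S\subset\R^d$ such that $\|\x\|_\infty\le B$ for all $\x\in\Sp$.
\end{definition}

For example, the vectors that are constant on each of $k+1$ equal blocks of coordinates give $B=\sqrt{(k+1)/d}$. Separated points on $\Sp$ satisfy Assumption~\ref{as:data} with $k+1$ in place of $k$, and $\Sp$ contains $n$ points with separation $\delta=n^{-1/k}$ (Lemma~\ref{lem:sphere}).

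\section{Expectation of the Network under Gaussian Mask}\label{sec:exp}

We first describe the functions $\bar f(\W,\cdot)$ that are reachable near initialization.

\begin{definition}
$\cB(H)=\{\W:\ \max_r\|\w_r-\w_{0,r}\|\le\tau/4,\ \|\W-\W_0\|_F\le H\}$.
\end{definition}

The radius $\tau/4$ is generous by NTK standards. \citet{source} keep each neuron within $O(\tau\lambda_0/n)$ of its start, where $\lambda_0\le1$ is the least eigenvalue of the NTK matrix.

\begin{theorem}\label{thm:low}
There are absolute constants $C_0\ge1$ and $c_0\in(0,1/3]$ such that the following holds. Let $\Sp$ be a $B$-flat $k$-sphere, let $\kappa\in(0,1]$, and let $k+1\le L\le c_0/B^2$. With probability at least $1-e^{-L}$ over $\W_0$, for every $H$ and every $\W\in\cB(H)$ there is a polynomial $P$ of degree at most $C_0L/\kappa$ with
\[
\sup_{\x\in\Sp}\big|\bar f(\W,\x)-\bar f(\W_0,\x)-P(\x)\big|\le He^{-L}.
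\]
This uses only the law of each row of $\W_0$, and not the independence of the rows.
\end{theorem}

\begin{remark}
A polynomial of degree $D$ resolves distances of order $1/D$. The network therefore smooths at the scale $\kappa/L$, while the masks blur the data within $S$ only at the scale $\kappa B$. The reason is that a random neuron has a component of norm about $\tau\sqrt{k+1}$ in $S$, but collects noise from all $d$ coordinates.
\end{remark}

\textit{Proof sketch.} The pre-activation is Gaussian with mean $\w^\top\x$ and variance $\kappa^2\|\w\odot\x\|^2$. Its characteristic function is thus the exponential of a quadratic polynomial in $\x$. For all but an exponentially small fraction of the neurons, the variance is of order $\kappa^2\tau^2$ throughout $\Sp$. We then truncate the Fourier integral and expand the exponential. The full proof is in Appendix~\ref{app:low}.

\section{Convergence Time of Training with Gaussian Mask}\label{sec:conv}

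We begin with a general guarantee. Let $\mathcal H(M)$ be the set of functions
\begin{equation}\label{eq:rep}
g(\x)=\E_{\w\sim\cN(\mathbf 0,\mathbf I)}\big[\bv(\w)^\top\x\,\ind{\w^\top\x\ge0}\big],\qquad \E\|\bv(\w)\|^2\le M^2 .
\end{equation}
For a horizon $K$ and an accuracy $\varepsilon\in(0,1/2]$ we use the hyperparameters
\begin{equation}\label{eq:hyper}
\eta=K^{-3/4}/n,\qquad \tau\le\varepsilon,\qquad m\ge K^2/\tau^2 .
\end{equation}

\begin{theorem}\label{thm:oracle}
Let $\|\x_i\|=1$ and $|y_i|\le1$. Let $g\in\mathcal H(M)$ with $M\ge1$, let $K\ge M^8\varepsilon^{-12}$, and assume \eqref{eq:hyper}. There is an event $\cE$ of probability at least $1-C\varepsilon$ on which $\W_t\in\cB(K)$ for all $t\le K$, and
\[
\E\Big[\mathbb I_{\cE}\,\frac1K\sum_{t<K}\cR(\W_t)\Big]\le\cR(g)+C\varepsilon .
\]
\end{theorem}

\textbf{Upper Bound.} The main task is to find a function of small norm that takes the right value on the masked copies of every example. Put
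\[
\Lambda=k\Big(1+\frac\kappa\delta\Big)+\log\frac n\delta .
\]

\begin{lemma}\label{lem:bump}
Under Assumption~\ref{as:data}, there is $g\in\mathcal H(e^{C\Lambda})$ with $\cR(g)\le C\kappa^2B^2k^2\Lambda/\delta^4$.
\end{lemma}

Inserting this function in Theorem~\ref{thm:oracle} gives the convergence guarantee.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:data} and \eqref{eq:hyper} hold, with $K\ge e^{C\Lambda}\varepsilon^{-12}$. There is an event $\cE$ of probability at least $1-C\varepsilon$ such that
\[
\E\Big[\mathbb I_{\cE}\,\frac1K\sum_{t<K}\cR(\W_t)\Big]\le C\varepsilon+\frac{C\kappa^2B^2k^2\Lambda}{\delta^4}.
\]
\end{theorem}

Neither $K$ nor $m$ depends on $d$. The floor is independent of $m$ and $K$, and it tends to zero with $B$ at any fixed $\kappa$.

\medskip
\textbf{Lower Bound.} We now show that the factor $\exp(k\kappa/\delta)$ is necessary. For a small absolute constant $c_1$, consider the following setting:
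\begin{equation}\label{eq:hard}
\x_1,\dots,\x_n\text{ lie on a $B$-flat $k$-sphere},\quad 1\le k\le\log n,\quad L:=c_1k\kappa n^{1/k}\in\Big[5\log n,\ \frac{c_0}{B^2}\Big].
\end{equation}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:hard}, let the labels be independent uniform signs, and let $\eta\le1/(18n)$. With probability at least $0.9$, both of the following hold.
\begin{enumerate}
\item[(i)] Every $\W\in\cB(e^L/5)$ has $\cR(\W)\ge1/2$.
\item[(ii)] The iterates of \eqref{eq:gd} satisfy $\cR(\W_t)\ge1/2$ for all $t\le c\min\{e^L,(\tau^2m)^{1/4}\}$.
\end{enumerate}
\end{theorem}

By (i), a run that keeps every neuron within $\tau/4$ of its start cannot halve the risk unless $\tau\sqrt m\ge\frac45e^L$, however long it lasts. No NTK analysis at polynomial width can therefore succeed at constant noise on these data when $k$ is fixed. Part (ii) assumes nothing about the trajectory. It says that the training time grows with the width until it reaches $e^L$.

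\begin{corollary}\label{cor:law}
Let $1\le k\le\log n$. Take $n$ points with separation $n^{-1/k}$ on a $B$-flat $k$-sphere with $B\le cn^{-4}$, and give them independent uniform signs as labels. Let $\tau$ be a small absolute constant. Let $K^\star$ be the least number of steps within which some step size $\eta\le1/(18n)$ brings the risk below $1/2$ with probability at least $1/2$. Put $\kappa^\star=n^{-1/k}\log(n)/k$. For all sufficiently large $m$,
\[
K^\star=n^{O(1)}\ \text{ if }\kappa=O(\kappa^\star),\qquad\qquad K^\star=\exp\big(\Theta(k\kappa n^{1/k})\big)\ \text{ if }C\kappa^\star\le\kappa\le1 .
\]
\end{corollary}

\begin{remark}
The barrier does not come from a lack of information or of capacity. By Theorem~\ref{thm:upper} with $\kappa=0$, a network of polynomial width fits the clean data of Corollary~\ref{cor:law}. Project its rows onto $S$ to obtain $\W'$. The clean outputs do not change, and $\|\W'\|_F$ is polynomial in $n$, uniformly in $d$. A mask changes each output by at most $\kappa B\|\W'\|_F$ in $L^2$. Hence, for polynomially small $B$, a small network already has small masked risk.
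\end{remark}

The next result shows that allowing the features to move does not by itself remove the barrier. It uses the paired initialization of \citet{daniely}, in which $m$ is even, $\w_{0,2r}=\w_{0,2r-1}$ and $a_{2r}=-a_{2r-1}$. By a gradient flow of $\cR$ we mean any absolutely continuous curve from $\W_0$ with $\int_0^t\|\dot\W\|_F^2\le\cR(\W_0)-\cR(\W(t))$ for all $t$.

\begin{theorem}\label{thm:flow}
Assume \eqref{eq:hard}. There are labels in $[-1,1]$ such that, for every even $m$ and every $\tau\le1$, with probability at least $1-e^{-L}$ every gradient flow from the paired initialization has $\cR(\W(t))\ge0.99$ for all $t\le\tau e^L/8$.
\end{theorem}

This covers polynomial width with $\tau=m^{-1/2}$, which is the mean-field scaling. The proofs for this section are in Appendix~\ref{app:conv}.

\section{Application: Membership Inference Attacks}\label{sec:mia}

Let the examples $z_i=(\x_i,y_i)$ be drawn independently from a distribution $\mathcal D$ on $\Sp\times[-1,1]$, where $\Sp$ is a $B$-flat $k$-sphere. Let $\W$ be the trained weights.

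\textbf{Threat Model.} We use the membership game of \citet{yeom}. The attacker knows $\mathcal D$, the algorithm and the initialization, and has unlimited computation. It receives either a uniformly chosen training example or a fresh draw from $\mathcal D$. It makes up to $Q\ge1$ adaptive queries $\x\in\Sp$. Each query returns $\bar f(\W,\x)$ plus independent $\cN(0,\gamma^2)$ noise, where $\gamma\in(0,1]$ models finite precision. The \emph{advantage} is the true positive rate minus the false positive rate. We measure utility by the squared loss of $\bar f(\W,\cdot)$ clipped to $[-1,1]$.

\begin{theorem}\label{thm:mia}
Let $\kappa\in(0,1]$ and $K\ge1$, and suppose that $\W\in\cB(K)$ with probability at least $1-p$. Put
\[
L=k+1+\log\frac{nK\sqrt Q}{\gamma},\qquad \Gamma=\sqrt{\frac Ln\Big(\frac{4eC_0L}{k\kappa}\Big)^k},
\]
and assume $B^2L\le c_0$. Every attack has advantage at most $\Gamma+2p+4/n$. The expected test loss exceeds the expected training loss by at most $C(\Gamma+p+1/n)$.
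\end{theorem}

\begin{corollary}\label{cor:mia}
Fix $k$, and fix $\mathcal D$ up to the embedding of $\Sp$. Let $n\to\infty$ with $Q$ and $1/\gamma$ at most polynomial in $n$. Run \eqref{eq:gd} with $K\ge n$, $\eta=K^{-3/4}/n$, $\tau\le K^{-1/12}$ and $m\ge K^2/\tau^2$, and output a uniformly random iterate $\W_t$ with $t<K$.
\begin{enumerate}
\item[(i)] Fix $\kappa\in(0,1]$ and suppose $B^2\log K\to0$. The advantage of every attack is
\[
O\Big(K^{-1/12}+B+\sqrt{(\log K)^{k+1}/n}\Big).
\]
If $\E[y\mid\x]$ is an even polynomial, the expected excess risk obeys the same bound. The bound tends to zero for all $n\le K\le\exp(n^{1/(k+2)})$.
\item[(ii)] Let $\kappa=0$ and $\gamma=1/n$. Suppose that $\x$, and $y$ given $\x$, have bounded densities. If $K\ge n^{C}$, then an attack with one query has advantage tending to $1$.
\end{enumerate}
\end{corollary}

\begin{remark}
Theorem~\ref{thm:mia} cannot come from accounting for the privacy of each masked input. Projecting a single masked copy onto $S$ recovers $\x_i$ to accuracy about $\kappa B\sqrt{k+1}$, yet the theorem holds for arbitrarily small $B$. The network sees the examples clearly, but its predictions do not have time to encode them.
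\end{remark}

\section{Conclusion}

For wide two-layer ReLU networks, the cost of Gaussian input masking is governed by the ratio of the noise level to the separation of the data. It is $\exp(O(k\kappa/\delta))$ up to polynomial factors, and well-spread data attain this. At constant noise on low-dimensional data, polynomial targets are learned in polynomial time while random labels take stretched-exponential time. The gap between these two times gives protection against membership inference.

\textbf{Limitations and Future Work.} Our results concern the masked risk and the mask-averaged predictor. We do not bound the unmasked forward pass, which is the quantity studied by \citet{source}. The lower bound for the stochastic iterates is exponential only for very wide networks, and Theorem~\ref{thm:flow} does not cover gradient noise. Whether that noise lets a narrow network escape the plateau remains open. The privacy guarantee is an average-case statement about queries on the data sphere. It is not differential privacy, and it does not cover an attacker who sees the trained weights.

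\appendix

\section{Proofs in Section~\ref{sec:exp}}\label{app:low}

The standard facts (F1)--(F4) are stated in Appendix~\ref{app:aux}. We write $\Pi_S$ for the orthogonal projection onto $S$.

\subsection{Proof of Theorem~\ref{thm:low}}

By homogeneity we may take $\tau=1$. Let $\bar\sigma(\w,\x)=\E_{\bc}\sigma(\w^\top(\x\odot\bc))$ and $\Delta_r=\w_r-\w_{0,r}$.

\textit{Step 1: exceptional neurons.} Call $r$ \emph{good} if $\|\Pi_S\w_{0,r}\|\le7\sqrt L$ and $\big|\|\w_{0,r}\odot\x\|^2-1\big|\le1/4$ for all $\x\in\Sp$. Since $L\ge k+1$, the first condition fails with probability at most $e^{-18L}$ by (F1). For fixed $\x\in\Sp$ we have $\sum_jx_j^4\le B^2$ and $\max_jx_j^2\le B^2$. By (F2), a deviation of $\|\w_{0,r}\odot\x\|^2$ from $1$ by more than $1/8$ has probability at most $2e^{-c/B^2}$. By (F3), the second condition fails with probability at most $2\cdot9^{k+1}e^{-c/B^2}$, which is at most $e^{-18L}$ if $c_0$ is small.

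By Markov's inequality, with probability at least $1-e^{-L}$ there are at most $me^{-2L}/8$ bad neurons. We work on this event. Since $\E\|\x\odot\bc\|\le\sqrt2$, the function $\bar\sigma$ is $\sqrt2$-Lipschitz in $\w$. By Cauchy--Schwarz, the bad neurons contribute at most
\[
\sqrt{2/m}\sum_{r\text{ bad}}\|\Delta_r\|\le He^{-L}/2
\]
to $|\bar f(\W,\x)-\bar f(\W_0,\x)|$.

\textit{Step 2: a Fourier formula.} Fix a good $r$, let $\w$ lie on the segment from $\w_{0,r}$ to $\w_r$, and let $A=8\sqrt L$. Put $u=\w^\top\x$ and $v=\|\w\odot\x\|^2$. Since $\|\Delta_r\|\le1/4$, we have $|u|\le A$ and $1/4\le v\le4$ on $\Sp$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. With $s=\kappa\sqrt v$ we have $\bar\sigma=u\Phi(u/s)+s\varphi(u/s)$, whose partial derivatives in $u$ and $s$ are $\Phi(u/s)$ and $\varphi(u/s)$. Hence
\begin{equation}\label{eq:der}
\Delta_r^\top\nabla_{\w}\bar\sigma(\w,\x)=(\Delta_r^\top\x)\,\Phi(u/s)+\kappa\,\langle\w\odot\x,\Delta_r\odot\x\rangle\,\frac{\varphi(u/s)}{\sqrt v}.
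\end{equation}
The two prefactors are polynomials in $\x$ of degree at most $2$. They are bounded on $\Sp$ by $\|\Delta_r\|$ and $2\|\Delta_r\|$. Let $\zeta_t=\mathrm{i}tu/\kappa-t^2v/2$, a quadratic polynomial in $\x$. Fourier inversion gives
\begin{equation}\label{eq:four}
\Phi(u/s)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}e^{\zeta_t}\,\frac{dt}t,\qquad
\frac{\varphi(u/s)}{\sqrt v}=\frac1\pi\int_0^\infty\operatorname{Re}e^{\zeta_t}\,dt .
\end{equation}

\textit{Step 3: truncation.} In each formula of \eqref{eq:four}, the range $t>A$ contributes at most $\pi^{-1}\int_A^\infty e^{-t^2/8}dt\le e^{-8L}/2$. For $t\le A$ we have $|\zeta_t|\le tA/\kappa+2t^2\le3tA/\kappa$. Let $J=\lceil23A^2/\kappa\rceil$. Since $\operatorname{Re}\zeta_t\le0$ and $3e^2<23$,
\[
\Big|e^{\zeta_t}-\sum_{j<J}\frac{\zeta_t^j}{j!}\Big|\le\frac{|\zeta_t|^J}{J!}\le\Big(\frac tA\Big)^J\Big(\frac{3eA^2}{\kappa J}\Big)^J\le\frac tA\,e^{-J}.
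\]
Replacing $e^{\zeta_t}$ by this sum on $[0,A]$ changes each formula by at most $Ae^{-J}\le e^{-8L}/2$. So \eqref{eq:der} is within $3e^{-8L}\|\Delta_r\|$ on $\Sp$ of a real polynomial in $\x$ of degree at most $2J\le C_0L/\kappa$. Its coefficients are continuous in $\w$. Integrating along the segment gives the same approximation for $\bar\sigma(\w_r,\x)-\bar\sigma(\w_{0,r},\x)$.

Finally, multiply by $a_r/\sqrt m$ and sum over the good neurons. Since $m^{-1/2}\sum_r\|\Delta_r\|\le H$, their total error is at most $3e^{-8L}H\le He^{-L}/2$. Adding Step 1 completes the proof. \qed

\section{Proofs in Section~\ref{sec:conv}}\label{app:conv}

\subsection{Linearization}

\begin{lemma}\label{lem:lin}
Let $g$ and $\bv$ be as in \eqref{eq:rep}, with any $M\ge0$. Let $\W^\star$ have rows $\w_{0,r}+a_r\bv(\w_{0,r}/\tau)/\sqrt m$, and let $H\ge1$. There is a function $\omega$, determined by the initialization, such that
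\[
|\langle\nabla f(\W,\x),\W^\star\rangle-g(\x)|\le\omega(\x)\quad\text{whenever }\max_r\|\w_r-\w_{0,r}\|\le H/\sqrt m,
\]
and for every $\x$,
\[
\E\,\omega(\x)^2\le C\|\x\|^2\Big(\tau^2+\frac{H^4}{\tau^2m}+\frac{M^2H}{\tau\sqrt m}\Big).
\]
\end{lemma}

\begin{proof}
By homogeneity let $\|\x\|=1$. Put $\bv_r=\bv(\w_{0,r}/\tau)$ and $I_r=\ind{|\w_{0,r}^\top\x|\le H/\sqrt m}$. Then $\E I_r\le p:=H/(\tau\sqrt m)$. Neuron $r$ can change its activation only if $I_r=1$. We may therefore take
\[
\omega(\x)=|f(\W_0,\x)|+\Big|\frac1m\sum_r\bv_r^\top\x\,\ind{\w_{0,r}^\top\x\ge0}-g(\x)\Big|+\frac Hm\sum_rI_r+\frac1m\sum_r\|\bv_r\|I_r .
\]
By independence and Cauchy--Schwarz, the four terms have second moments at most $\tau^2$, $M^2/m$, $H^2(p^2+1/m)$ and $M^2(p+1/m)$. Since $H\ge1\ge\tau$, we have $1/m\le\min\{p,p^2\}$, and the bound follows.
\end{proof}

Let $\be_t$ and $\be_t^\star$ be the vectors with entries $f(\W_t,\tx_{t,i})-y_i$ and $\langle\nabla f(\W_t,\tx_{t,i}),\W^\star\rangle-y_i$. Let $G_t=\sum_i|e_{t,i}|\,\|\tx_{t,i}\|$. We have $f(\W,\x)=\langle\nabla f(\W,\x),\W\rangle$ and $2\langle\be_t,\be_t-\be_t^\star\rangle\ge\|\be_t\|^2-\|\be_t^\star\|^2$. Expanding \eqref{eq:gd} therefore gives
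\begin{gather}
\|\W_{t+1}-\W^\star\|_F^2\le\|\W_t-\W^\star\|_F^2-\eta\|\be_t\|^2+\eta\|\be_t^\star\|^2+\eta^2G_t^2,\label{eq:step}\\
\sqrt m\,\max_r\|\w_{t,r}-\w_{0,r}\|\le\eta\sum_{s<t}G_s.\label{eq:move}
\end{gather}
Given $H$, let $\nu$ be the first $t$ at which the left side of \eqref{eq:move} exceeds $H$. For $t<\nu$ we have $\|\W_t-\W_0\|_F\le H$, and Lemma~\ref{lem:lin} applies to $\W_t$.

\subsection{Proof of Theorem~\ref{thm:oracle}}

We may assume $\cR(g)\le1$, since otherwise we replace $g$ by $0$. Let $T=n\eta K=K^{1/4}$ and $H=T/\varepsilon$. Then $T\ge M^2/\varepsilon^3$ and $\tau\sqrt m\ge T^4$, so Lemma~\ref{lem:lin} gives $\E\,\omega(\x)^2\le C\varepsilon^2\|\x\|^2$. The masks are independent of the initialization, and so
\[
\E\big[\ind{t<\nu}\|\be_t^\star\|^2\big]\le n\big(\sqrt{\cR(g)}+C\varepsilon\big)^2\le n(\cR(g)+C\varepsilon).
\]
For $t<\nu$ we have $|e_{t,i}|\le1+|f(\W_0,\tx_{t,i})|+H\|\tx_{t,i}\|$. Jensen's inequality gives $\E\|\tx_{t,i}\|^4\le1+6\kappa^2+3\kappa^4\le10$. Hence $\E[\ind{t<\nu}G_t^2]\le Cn^2H^2$.

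The event $\{t<\nu\}$ is determined before the masks of step $t$ are drawn, and the conditional mean of $\|\be_t\|^2$ is $n\cR(\W_t)$. Also $\E\|\W_0-\W^\star\|_F^2\le M^2$. Sum \eqref{eq:step} over $t<\min\{\nu,K\}$, take expectations, and divide by $T$:
\begin{equation}\label{eq:avg}
\frac1K\sum_{t<K}\E\big[\ind{t<\nu}\cR(\W_t)\big]\le\frac{M^2}T+\cR(g)+C\varepsilon+Cn\eta H^2\le\cR(g)+C\varepsilon .
\end{equation}
Here we used $n\eta H^2=1/(T\varepsilon^2)\le\varepsilon$.

The right side of \eqref{eq:avg} is at most a constant. By Cauchy--Schwarz, $\E\,\eta\sum_{t<\min\{\nu,K\}}G_t\le CT$. By \eqref{eq:move} and Markov's inequality, $\Pr(\nu\le K)\le CT/H=C\varepsilon$. Take $\cE=\{\nu>K\}$. On this event the iterates lie in $\cB(K)$, because $H\le K$ and $H/\sqrt m\le\tau/(\varepsilon T^3)\le\tau/4$. \qed

\subsection{Proof of Lemma~\ref{lem:bump}}

\textit{Step 1: monomials.} Let $\bu$ be a unit vector and let $l\ge1$. We claim that
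\begin{equation}\label{eq:mono}
\x\mapsto\|\x\|\,\big(\bu^\top\x/\|\x\|\big)^{2l}\quad\text{belongs to }\mathcal H(6l).
\end{equation}
Let $h_j$ be the orthonormal Hermite polynomials and let $\mu_j=\E[h_j(z)\ind{z\ge0}]$ for $z\sim\cN(0,1)$. Then $\E[h_j(\w^\top\bu)\ind{\w^\top\x\ge0}]=\mu_j(\bu^\top\x/\|\x\|)^j$. So $\bv(\w)=\bu\,h_{2l-1}(\w^\top\bu)/\mu_{2l-1}$ represents the function in \eqref{eq:mono}. Integration by parts gives
\[
\mu_{2l-1}^2=\frac1{2\pi(2l-1)}\prod_{j=1}^{l-1}\frac{2j-1}{2j}\ge\frac1{2\pi(2l-1)^2},
\]
which proves the claim.

\textit{Step 2: a bump.} Let $h=\max\{\kappa,\delta\}$, $q=\lfloor h^{-2}\rfloor$ and $\ell=\lceil23h/\delta\rceil$. Then $256\le q\ell^2\delta^2\le576$. With $\mathsf T_\ell$ the Chebyshev polynomial, define
\[
\psi(z)=\frac{z\,(1-\mathsf T_\ell(2z-1))}{2\ell^2(1-z)},\qquad b(s)=\psi(s^q),\qquad F(s)=b(s)^{k+1}.
\]
The function $\psi$ is a polynomial of degree $\ell$, and $\psi(\cos^2\theta)=\cos^2\theta\,\sin^2(\ell\theta)/(\ell^2\sin^2\theta)$. Thus $\psi(0)=0$, $\psi(1)=1$, and $0\le\psi(z)\le\min\{1,z/(\ell^2(1-z))\}$ on $[0,1]$. Since $s^{-q}-1\ge q(1-s)$,
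\begin{equation}\label{eq:decay}
0\le b(s)\le\frac{\delta^2}{256(1-s)}\qquad(0\le s<1).
\end{equation}
By (F4), $|\psi'|\le2\ell^2\mathsf T_\ell(1+2/\ell^2)\le2\ell^2\cosh2\le8\ell^2$ on $[0,1+\ell^{-2}]$. Let $\zeta=10^{-4}\delta^2/k$, so that $\zeta\le1/(2q\ell^2)$. For $0\le s\le1+\zeta$ we have $s^q\le1+\ell^{-2}$, and therefore
\begin{equation}\label{eq:lip}
|b'(s)|\le16q\ell^2\le10^4/\delta^2 .
\end{equation}

Fix $j$. Let $s_{ij}=(\x_i^\top\x_j)^2$ and $\mathcal I_i=\{s\ge0:|s-s_{ij}|\le\zeta\}$. For $i\ne j$ and $s\in\mathcal I_i$ we have $1-s\ge\delta_{ij}^2/2$. Group the indices into the shells $2^a\delta\le\delta_{ij}<2^{a+1}\delta$. Assumption~\ref{as:data} and \eqref{eq:decay} give
\begin{equation}\label{eq:sum}
\sum_{i\ne j}\sup_{\mathcal I_i}b^k\le\sum_{a\ge0}2^{(a+3)k}\,2^{-(2a+7)k}\le\frac18 .
\end{equation}
On $\mathcal I_j$, \eqref{eq:lip} gives $|b|^k\le(1+1/k)^k\le e$. Hence
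\begin{equation}\label{eq:sumder}
\sum_i\sup_{\mathcal I_i}|F'|\le Ck/\delta^2 .
\end{equation}

\textit{Step 3: the interpolant.} By \eqref{eq:sum}, the matrix $(F(s_{ij}))$ has unit diagonal and off-diagonal row sums at most $1/8$. So there are coefficients $|\alpha_i|\le2$ with $\sum_i\alpha_iF(s_{ij})=y_j$ for all $j$. Let $\rho=(1+\kappa^2)^{-1/2}$ and define
\[
g(\x)=\rho\|\x\|\sum_{i=1}^n\alpha_i\,F\Big(\frac{(\x_i^\top\x)^2}{\rho^2\|\x\|^2}\Big).
\]
The coefficients of $\mathsf T_\ell(2z-1)$ alternate in sign, so their absolute sum is $|\mathsf T_\ell(-3)|\le6^\ell$. Division by $1-z$ forms $\ell$ partial sums, so the coefficients of $\psi$ also have absolute sum at most $6^\ell$. Moreover $\rho^{-2q}\le e^{q\kappa^2}\le e$. The polynomial $u\mapsto F(u/\rho^2)$ therefore has no constant term, degree $q\ell(k+1)$, and absolute coefficient sum at most $(6e)^{\ell(k+1)}$. By \eqref{eq:mono}, $g\in\mathcal H(M)$ with
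\[
M=12\,nq\ell(k+1)(6e)^{\ell(k+1)}\le e^{C\Lambda}.
\]

\textit{Step 4: its risk.} If $\kappa=0$, then $\cR(g)=0$. Otherwise let $\beta=\kappa^2B^2k^2/\delta^4$. We may assume that $\beta\Lambda$ is below a small absolute constant, since otherwise the zero function proves the lemma. Fix $j$, put $\tx=\x_j\odot\bc$, and let
\[
\xi=\max\Big\{\big|\rho\|\tx\|-1\big|,\ \max_i|\x_i^\top(\tx-\x_j)|\Big\}.
\]
Both $\|\tx\|$ and $\x_i^\top\tx$ are $\kappa B$-Lipschitz functions of a standard Gaussian vector. Since $\E\|\tx\|^2=\rho^{-2}$, (F1) gives $|\E\|\tx\|-1/\rho|\le\kappa B$. It follows that $\Pr(\xi>t)\le Cn\exp(-ct^2/(\kappa B)^2)$ and $\E\xi^2\le C\kappa^2B^2\Lambda$.

Suppose $\xi\le\zeta/16$. Then the $i$-th argument of $F$ in $g(\tx)$ is within $16\xi$ of $s_{ij}$, so it lies in $\mathcal I_i$. By \eqref{eq:sumder}, $|g(\tx)-y_j|\le Ck\xi/\delta^2$. On the complementary event we use $|g(\tx)|\le M\|\tx\|$ and Cauchy--Schwarz. Altogether
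\[
\E\big(g(\tx)-y_j\big)^2\le C\beta\Lambda+CM^2\sqrt n\,e^{-c/\beta}.
\]
Because $M^2\sqrt n\le e^{C\Lambda}$ and $\beta\Lambda$ is small, the last term is at most $Ce^{-c/(2\beta)}\le C\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $V\subset\R^n$ consist of the vectors $(P(\x_i))_i$ with $\deg P\le C_0L/\kappa$. By Lemma~\ref{lem:sphere}, if $c_1$ is small,
\begin{equation}\label{eq:dim}
1\le\dim V\le(4eC_0c_1n^{1/k})^k\le n/1000 .
\end{equation}
Theorem~\ref{thm:low} applies by \eqref{eq:hard}, and its event has probability at least $0.99$.

\textit{Part (i).} Let $V'$ be the span of $V$ and the vector $(\bar f(\W_0,\x_i))_i$. It is independent of $\mathbf y$ and has dimension at most $n/500$. The squared norm of the projection of $\mathbf y$ onto $V'$ has mean $\E\dim V'$. So it is at most $n/10$ with probability at least $0.98$. On these two events, every $\W\in\cB(e^L/5)$ satisfies
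\[
\sqrt{\cR(\W)}\ge\frac{\operatorname{dist}(\mathbf y,V')}{\sqrt n}-\frac15\ge\sqrt{0.9}-0.2>\sqrt{1/2}.
\]

\textit{Part (ii).} Let $K$ be the integer part of $c\min\{e^L,(\tau^2m)^{1/4}\}$. By (i) we may assume $K\ge1$. Put $H=C_2K$, where $C_2\ge4$ is an absolute constant chosen below. Taking $c\le1/(5C_2)$ ensures $H\le e^L/5$ and $H^2\le\tau\sqrt m$.

Apply Lemma~\ref{lem:lin} with $\bv=0$. Then $\W^\star=\W_0$ and $\E\,\omega(\x)^2\le C\|\x\|^2$, with $C$ independent of $C_2$. With probability at least $0.99$,
\[
Z:=\sum_{t<K}\sum_i\big(1+\omega(\tx_{t,i})\big)^2\le CnK .
\]
By (F1), we have $\|\tx_{t,i}\|\le3$ for all $i$ and all $t<K$, except with probability $nKe^{-1/B^2}\le e^{-L}\le0.01$. In that case $\eta^2G_t^2\le9n\eta^2\|\be_t\|^2\le\frac\eta2\|\be_t\|^2$. Summing \eqref{eq:step} gives $\sum_{t<\min\{\nu,K\}}\|\be_t\|^2\le2Z$. Consequently
\[
\eta\sum_{t<\min\{\nu,K\}}G_t\le3\eta\sqrt n\,\sqrt{2KZ}\le C_2K
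\]
for a large enough $C_2$. By \eqref{eq:move}, $\nu>K$. Since $H/\sqrt m\le\tau/H\le\tau/4$, all iterates up to time $K$ lie in $\cB(e^L/5)$, and (i) applies. The failure probabilities sum to at most $0.05$. \qed

\subsection{Proof of Corollary~\ref{cor:law}}

Assumption~\ref{as:data} holds with dimension $k+1$ and $\delta=n^{-1/k}$, so $\Lambda\le C(k\kappa n^{1/k}+\log n)$. The floor in Theorem~\ref{thm:upper} is at most $CB^2n^8$, which is a small constant. Apply that theorem with $\varepsilon=\tau$. Its step size is below $1/(18n)$, and Markov's inequality gives $K^\star\le e^{C\Lambda}$. This proves both upper bounds. If $\kappa\ge C\kappa^\star$, then \eqref{eq:hard} holds. For $\tau^2m\ge e^{4L}$, Theorem~\ref{thm:lower}(ii) gives $K^\star\ge ce^L$. \qed

\subsection{Proof of Theorem~\ref{thm:flow}}

Let $\mathbf y$ be a vertex of the polytope $[-1,1]^n\cap V^\perp$. At least $n-\dim V$ of its coordinates are $\pm1$. The paired network vanishes at initialization, so \eqref{eq:dim} gives $\cR(\W_0)=\|\mathbf y\|^2/n\ge0.999$.

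Work on the event of Theorem~\ref{thm:low}, and let $H(t)=\|\W(t)-\W_0\|_F$. While $H(t)\le\tau/4$, Jensen's inequality and $\mathbf y\perp V$ give
\[
\cR(\W_0)-\cR(\W(t))\le\frac2n\sum_iy_i\bar f(\W(t),\x_i)\le2H(t)e^{-L}.
\]
Hence $H(t)^2\le t\int_0^t\|\dot\W\|_F^2\le2tH(t)e^{-L}$, that is, $H(t)\le2te^{-L}$. By continuity, $H(t)\le\tau/4$ for all $t\le\tau e^L/8$. During that time the risk drops by at most $e^{-L}/2<0.004$. \qed

\section{Proofs in Section~\ref{sec:mia}}

\subsection{Proof of Theorem~\ref{thm:mia}}

We combine Theorem~\ref{thm:low} with a description-length argument \citep{dwork}, in the per-example form of \citet{bu}.

The polynomials of degree at most $C_0L/\kappa$ on $\Sp$ form a space of dimension $N\le(4eC_0L/(k\kappa))^k$. In the supremum norm, fix a $Ke^{-L}$-net of its ball of radius $3K$. By (F3), the net can be taken of size at most $(1+6e^L)^N\le e^{2LN}$. Let $\hat P$ be the element of the net closest to $\bar f(\W,\cdot)-\bar f(\W_0,\cdot)$, and put $\hat f=\bar f(\W_0,\cdot)+\hat P$.

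For $\W\in\cB(K)$ this increment is bounded by $\sqrt2K$ on $\Sp$, so the polynomial of Theorem~\ref{thm:low} lies in the ball. Therefore, except with probability $p+1/n$,
\begin{equation}\label{eq:close}
\sup_{\Sp}|\bar f(\W,\cdot)-\hat f|\le2Ke^{-L}\le\frac{2\gamma}{n\sqrt Q}.
\end{equation}
Condition on the training run and on the attacker's challenge, and suppose that \eqref{eq:close} holds. By the chain rule, the transcripts produced by the oracles $\bar f(\W,\cdot)$ and $\hat f$ have relative entropy at most $2/n^2$. By Pinsker's inequality their total variation distance is at most $1/n$. Replacing the oracle by $\hat f$ thus changes the advantage by at most $2p+4/n$.

After this replacement, the attacker's view depends only on the challenge and on $Y=(\W_0,\mathbf a,\hat P)$. The examples are independent of each other and of the initialization, so the mutual informations satisfy
\[
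\sum_iI(z_i;Y)\le I(z_1,\dots,z_n;Y)\le2LN .
\]
By Pinsker's and Jensen's inequalities, the total variation distance between the laws of $(Y,z_i)$ and $(Y,z)$, with $z$ fresh, is at most $\sqrt{LN/n}\le\Gamma$ on average over $i$. This bounds the advantage.

The clipped squared loss takes values in $[0,4]$, so the expected generalization gap of $\hat f$ is at most $4\Gamma$. The loss is also $4$-Lipschitz in the prediction, and \eqref{eq:close} transfers the bound to $\bar f(\W,\cdot)$. \qed

\subsection{Proof of Corollary~\ref{cor:mia}}

\textit{Part (i).} Constants here may depend on $\mathcal D$, $k$ and $\kappa$. Theorem~\ref{thm:oracle} with $g=0$, applied conditionally on the sample, gives $p=O(K^{-1/12})$. Since $L=O(\log K)$, Theorem~\ref{thm:mia} bounds the advantage and the generalization gap.

Now suppose that $f^\star(\x)=\E[y\mid\x]$ is an even polynomial. On $\Sp$ it equals a homogeneous form of some degree $2l\ge2$. This form is a linear combination of powers $(\bu^\top\x)^{2l}$ with $\bu\in\Sp$. By \eqref{eq:mono}, the function
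\[
g(\x)=\rho\|\x\|\,f^\star\big(\Pi_S\x/(\rho\|\x\|)\big)
\]
lies in $\mathcal H(M)$ with $M=O(1)$. It has the form $\Psi(\Pi_S\x,\|\x\|)$, where $\Psi$ is $O(1)$-Lipschitz on the convex cone $\{(\mathbf p,s):\|\mathbf p\|\le s\}$. For $\x\in\Sp$ we have $\Psi(\x,1/\rho)=f^\star(\x)$. The masked pair $(\Pi_S\tx,\|\tx\|)$ is within $O(B)$ of $(\x,1/\rho)$ in $L^2$ by (F1). Hence $\E\,\cR(g)$ is at most the Bayes risk plus $O(B)$.

Apply Theorem~\ref{thm:oracle} with $\varepsilon=M^{2/3}K^{-1/12}$. The clipped training loss is at most $\cR(\W)$ on $\cE$, and at most $4$ off $\cE$. Its expectation is therefore at most the Bayes risk plus $O(B+K^{-1/12})$. Adding the generalization gap proves the claim.

\textit{Part (ii).} Each pair of inputs has $\delta_{ij}<n^{-3}$ with probability $O(n^{-3})$. So the sample is $n^{-3}$-separated with probability $1-o(1)$, and then $\Lambda\le5\log n$ for large $n$. Theorem~\ref{thm:upper} with $\varepsilon=1/n$ gives a mean squared training error of $O(1/n)$ on an event of probability $1-o(1)$. The attacker queries the challenge input and declares membership if the answer is within $n^{-1/4}$ of the label. A training example passes with probability $1-o(1)$. A fresh example passes with probability $O(n^{-1/4})$, because its label has a bounded conditional density. \qed

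\section{Auxiliary Results}\label{app:aux}

We use the following standard facts; see \citet{versh} and \citet{rivlin}.
\begin{enumerate}
\item[(F1)] If $X$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, then $\Pr(X-\E X\ge t)\le e^{-t^2/(2\lambda^2)}$ and $\operatorname{Var}X\le\lambda^2$.
\item[(F2)] For independent $z_j\sim\cN(0,1)$, $\Pr(|\sum_jb_j(z_j^2-1)|\ge t)\le2\exp(-c\min\{t^2/\|\mathbf b\|^2,\,t/\|\mathbf b\|_\infty\})$.
\item[(F3)] A ball of radius $R$ in an $N$-dimensional normed space has an $\epsilon$-net of size at most $(1+2R/\epsilon)^N$. The unit sphere of $\R^N$ has a $1/4$-net of size at most $9^N$. The largest absolute value of a quadratic form on the sphere is at most twice its largest absolute value on such a net.
\item[(F4)] If a polynomial $P$ of degree at most $\ell$ satisfies $|P|\le1$ on $[0,1]$, then $|P'|\le2\ell^2$ on $[0,1]$, and $|P(z)|\le\mathsf T_\ell(2z-1)$ for $z\ge1$.
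\end{enumerate}

\begin{lemma}\label{lem:sphere}
Let $\Sp$ be the unit sphere of a $(k+1)$-dimensional space.
\begin{enumerate}
\item[(a)] For $D\ge k$, the polynomials of degree at most $D$ on $\Sp$ form a space of dimension at most $(4eD/k)^k$.
\item[(b)] Points of $\Sp$ with $\delta_{ij}\ge\delta$ for $i\ne j$ satisfy $\#\{j:\delta_{ij}\le s\delta\}\le(4s)^{k+1}$ for all $s\ge1$.
\item[(c)] There are $n$ points of $\Sp$ with $\delta_{ij}\ge n^{-1/k}$ for $i\ne j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On $\Sp$, the square of the last coordinate can be eliminated. The dimension is therefore at most $2\binom{\lfloor D\rfloor+k}k\le2(2eD/k)^k$.

(b) Flip signs so that $\x_i^\top\x_j\ge0$ for all $j$. The points being counted then lie within Euclidean distance $\sqrt2s\delta$ of $\x_i$, and they are at least $\delta$ apart. Comparing volumes gives the bound $(1+2\sqrt2s)^{k+1}\le(4s)^{k+1}$.

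(c) For fixed $\x$ and uniform $\x'$, the variable $1-(\x^\top\x')^2$ has density proportional to $u^{k/2-1}(1-u)^{-1/2}$ on $[0,1]$. The second factor is increasing, so the variable is below $\delta^2$ with probability at most $\delta^k$. For $\delta=n^{-1/k}$, each chosen point thus excludes at most a $1/n$ fraction of $\Sp$. A greedy choice produces $n$ points.
\end{proof}

\end{document}
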